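\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb,fullpage}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newcommand{\rhom}{\rho_{\mathrm{m}}}
\newcommand{\CW}{C_{\mathrm{W}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\var}{\mathrm{var}}
\newcommand{\cov}{\mathrm{cov}}
\allowdisplaybreaks

\begin{document}
\title{On the Shape of Information-Correlation Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The information-correlation function $C_\beta(X;Y)$ is the least information about $(X,Y)$ that must be revealed to bring the conditional maximal correlation down to $\beta$. It starts at the Wyner common information and reaches zero at the maximal correlation. We ask, for finite alphabets, what it can do between these two points. For every pair of bits we obtain a closed form, which proves that Yu's upper bound for the doubly symmetric binary source is tight. If the alphabet sizes may grow, then every nonnegative non-increasing function on $[0,1)$ is a pointwise limit of information-correlation functions. We also exhibit a pair on $36$ letters whose function jumps at $\beta=1/5$. As an application, we show that the information-correlation bound for non-interactive simulation reduces to its two endpoint conditions when a doubly symmetric binary source is simulated from a pair of identically distributed bits. For general finite alphabets, no open interval of values of $\beta$ can be dropped from that bound.
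\end{abstract}

\noindent\textbf{Index terms---} Information-correlation function, conditional maximal correlation, Wyner common information, high-dimensional expander, non-interactive simulation

\section{Introduction}

The dependence between two random variables can be measured by its strength or by its amount. A standard measure of strength is the maximal correlation \cite{renyi}
\[
\rhom(X;Y)=\sup_{f,g}\rho(f(X);g(Y)),
\]
where $\rho$ is the Pearson correlation, taken to be zero if either variance vanishes. A standard measure of amount is the Wyner common information \cite{wyner}
\[
\CW(X;Y)=\inf_{P_{W|X,Y}:\,X\to W\to Y}I(X,Y;W).
\]
Yu, Li, and Chen \cite{ylc} and Yu \cite{yu} joined the two in the \emph{information-correlation function} $C_\beta(X;Y)$, in which the Markov condition is relaxed to $\rhom(X;Y|W)\le\beta$. This function equals $\CW(X;Y)$ at $\beta=0$ and first vanishes at $\beta=\rhom(X;Y)$. Its left limit at $1$ is the G\'acs--K\"orner common information \cite{gk}. Each of its values gives a necessary condition for non-interactive simulation \cite[Theorem 11]{yu}.

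Little is known about the curve between its endpoints. It was evaluated for Gaussian pairs in \cite{ylc,yu}, and that case shows that it need not be convex or concave. For the doubly symmetric binary source (DSBS), \cite[Proposition 4]{yu} gives an upper bound, with numerical evidence of tightness. At $\beta=0$, the evaluation for binary sources goes back to Wyner \cite{wyner} and Witsenhausen \cite{wit76}. A different relaxation, which constrains $I(X;Y|W)$, was evaluated by Sula and Gastpar \cite{sula} for Gaussian sources. That relaxation is a section of the Gray--Wyner region, which Yu \cite{yugw} determined for the DSBS.

In this paper, we ask which curves occur as information-correlation functions of finite-valued pairs, and whether their intermediate values say anything that the endpoints do not. We first evaluate the function for all binary sources. We then show that, if limits over growing alphabets are allowed, monotonicity is the only restriction on the curve. The construction uses high-dimensional expanders. We also show that the curve of a single finite pair can jump inside $(0,1)$. Finally, we apply these results to non-interactive simulation. The intermediate values are redundant in the example plotted in \cite[Fig.~1]{yu}, they are needed for some other binary sources, and every open interval of them is needed for general finite alphabets.

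\section{Definition}

All alphabets are finite and all logarithms are natural. For a pmf $Q$ on a product set, $H(Q)$ denotes its entropy and $\rhom(Q)$ denotes the maximal correlation of its two coordinates. The binary and quaternary entropy functions are denoted by $H_2$ and $H_4$.

\begin{defn}[\cite{ylc,yu}]
The \emph{information-correlation function} of $X$ and $Y$ is
\[
C_\beta(X;Y):=\inf_{P_{W|X,Y}:\,\rhom(X;Y|W)\le\beta}I(X,Y;W),\qquad\beta\in[0,1],
\]
where $\rhom(X;Y|W)=\max_{w:P_W(w)>0}\rhom(P_{X,Y|W=w})$. For $\beta>0$, we write $C_{\beta^-}:=\lim_{\alpha\uparrow\beta}C_\alpha$.
\end{defn}

\begin{rem}
This form of the conditional maximal correlation is given by \cite[Theorem 3]{yu}. Restricting $W$ to finite alphabets loses nothing, by \cite[Proposition 1(a)]{yu}.
\end{rem}

\begin{defn}
A \emph{$\beta$-decomposition} of a pmf $P$ is a finite mixture $P=\sum_w\pi_wQ_w$, with all $\pi_w>0$, whose \emph{components} $Q_w$ satisfy $\rhom(Q_w)\le\beta$.
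\end{defn}

Every component is supported inside the support of $P$. For $(X,Y)\sim P$,
\begin{equation}
C_\beta(X;Y)=\inf\sum_w\pi_wD(Q_w\|P)=H(P)-\sup\sum_w\pi_wH(Q_w),\label{eq:mix}
\end{equation}
where both extrema are over $\beta$-decompositions of $P$.

We use the following facts from \cite[Propositions 1 and 2]{yu}. The function $C_\beta$ is non-increasing in $\beta$, it vanishes exactly for $\beta\ge\rhom(X;Y)$, and $C_0=\CW$. It does not increase when either variable is passed through a channel. It is also additive over independent pairs. Additivity is stated in \cite{yu} for identically distributed pairs, but only independence is used: the lower bound follows from $I(X^n,Y^n;W)\ge\sum_iI(X_i,Y_i;W)$, and the upper bound from the tensorization of $\rhom$ \cite{wit75}.

\section{Properties}

\subsection{Binary Sources: Concavity and Closed Form}

Let $X,Y\in\{0,1\}$, and write
\[
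P_{X,Y}=\begin{bmatrix}a&b\\c&d\end{bmatrix},\qquad s:=a+d=1-b-c,\qquad\delta:=\cov(X,Y)=ad-bc.
\]
Every function of a bit is affine, so $\rhom=|\rho|$. Since $(a+b)(b+d)=\delta+b$ and $(a+c)(c+d)=\delta+c$, we have, for $\delta\ne0$,
\begin{equation}
\rhom^2(X;Y)=\frac{\delta^2}{(\delta+b)(\delta+c)}.\label{eq:rho}
\end{equation}
For $\beta\in[0,1)$, the larger root $t$ of $t^2=\beta^2(t+b)(t+c)$ is
\begin{equation}
\delta_\beta(b,c):=\frac{\beta^2(b+c)+\beta\sqrt{(b+c)^2-(1-\beta^2)(b-c)^2}}{2(1-\beta^2)}\ge0,\label{eq:root}
\end{equation}
and the other root is nonpositive. Hence
\begin{equation}
\rhom(X;Y)\le\beta\ \Longrightarrow\ \delta\le\delta_\beta(b,c),\qquad\text{with equivalence if }\delta\ge0.\label{eq:cov}
\end{equation}
The square root in \eqref{eq:root} is the geometric mean of the two nonnegative linear functions $b+c\pm\sqrt{1-\beta^2}\,(b-c)$. Therefore $\delta_\beta$ is concave in $(b,c)$.

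\begin{thm}\label{thm:binary}
(Binary sources). Let $(X,Y)$ be any pair of bits, labeled so that $\delta\ge0$. For $0\le\beta<\rhom(X;Y)$,
\begin{equation}
C_\beta(X;Y)=H_4(a,b,c,d)-H_4(a_\beta,b,c,d_\beta),\label{eq:main}
\end{equation}
where
\[
a_\beta:=\frac{s+\sqrt{M_\beta}}2,\qquad d_\beta:=\frac{s-\sqrt{M_\beta}}2,\qquad M_\beta:=s^2-4bc-4\delta_\beta(b,c).
\]
The infimum defining $C_\beta$ is attained by a binary $W$.
\end{thm}

\begin{rem}
For the DSBS with crossover probability $p_0\le1/2$, we have $b=c=p_0/2$ and $M_\beta=\frac{1-2p_0-\beta}{1-\beta}$. In this case \eqref{eq:main} is the upper bound of \cite[Proposition 4]{yu}, which is therefore tight. Our choice of $W$ extends the one made there. The new part is the lower bound.
\end{rem}

The lower bound comes from the following lemma. As in Mrs.~Gerber's lemma \cite{wz}, the point is to choose coordinates in which Jensen's inequality applies. Here one of the coordinates is the covariance, which is not linear in the pmf.

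\begin{lem}\label{lem:concave}
(Concavity). For $b,c,t\ge0$ with $b+c\le1$, let $\Phi(b,c,t)$ be the largest entropy of a pair of bits whose pmf has off-diagonal entries $b,c$ and whose covariance is at most $t$. Then $\Phi$ is jointly concave in $(b,c,t)$.
\end{lem}

\begin{proof}
When the sum $s=1-b-c$ of the diagonal entries is fixed, the entropy increases with their product. Hence
\begin{equation}
\Phi(b,c,t)=H_4(x,b,c,y),\qquad x,y=\frac{s\pm\sqrt{\max\{M,0\}}}2,\qquad M:=s^2-4bc-4t.\label{eq:Phi}
\end{equation}
In particular $\Phi$ is continuous, so it suffices to prove concavity along segments in the interior of the domain. Fix such a segment with an affine parameter, and denote derivatives along it by dots.

Where $M>0$, we have $x>y>0$, $x+y=1-b-c$, and $xy=bc+t$. Differentiating the last two identities twice gives
\[
\ddot x=-\ddot y,\qquad(x-y)\ddot y=2(\dot b\dot c-\dot x\dot y).
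\]
Put $L:=\frac{\log x-\log y}{x-y}$. Then
\begin{align}
-\ddot\Phi&=\frac{\dot x^2}x+\frac{\dot y^2}y+\frac{\dot b^2}b+\frac{\dot c^2}c-(\log x-\log y)\ddot y\nonumber\\
&=\left(\frac{\dot x^2}x+\frac{\dot y^2}y+2L\dot x\dot y\right)+\left(\frac{\dot b^2}b+\frac{\dot c^2}c-2L\dot b\dot c\right).\label{eq:hess}
\end{align}
The logarithmic mean is at least the geometric mean, so $0<L\le1/\sqrt{xy}\le1/\sqrt{bc}$. Both brackets in \eqref{eq:hess} are therefore nonnegative.

Where $M\le0$, the function $\Phi$ equals $\Phi_0:=H_4(s/2,b,c,s/2)$, which is smooth and concave.

It remains to join the pieces. Along the segment, $M$ is a polynomial, so it either vanishes identically or has finitely many zeros. We have $\Phi\le\Phi_0$ everywhere, with equality at each zero. At such a point, the left derivative of $\Phi$ is thus at least $\dot\Phi_0$, and the right derivative is at most $\dot\Phi_0$. Hence $\Phi$ is concave on the whole segment.
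\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:binary}]
By \eqref{eq:cov}, $\delta>\delta_\beta(b,c)$. Hence $M_\beta=(a-d)^2+4(\delta-\delta_\beta(b,c))>(a-d)^2$, and so $0\le d_\beta<a<a_\beta$. It follows that $P_{X,Y}$ is a mixture of
\[
\begin{bmatrix}a_\beta&b\\c&d_\beta\end{bmatrix}\qquad\text{and}\qquad\begin{bmatrix}d_\beta&b\\c&a_\beta\end{bmatrix}.
\]
Both pmfs have covariance $\delta_\beta(b,c)$, so by \eqref{eq:cov} they form a $\beta$-decomposition. Both have entropy $H_4(a_\beta,b,c,d_\beta)$. This proves ``$\le$'' in \eqref{eq:main}.

Conversely, take any $\beta$-decomposition, and let $b_w,c_w$ be the off-diagonal entries of $Q_w$. Their averages are $b$ and $c$. Then
\begin{align}
\sum_w\pi_wH(Q_w)&\le\sum_w\pi_w\Phi\bigl(b_w,c_w,\delta_\beta(b_w,c_w)\bigr)\label{eq:c1}\\
&\le\Phi\Bigl(b,c,\sum_w\pi_w\delta_\beta(b_w,c_w)\Bigr)\label{eq:c2}\\
&\le\Phi\bigl(b,c,\delta_\beta(b,c)\bigr)=H_4(a_\beta,b,c,d_\beta),\label{eq:c3}
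\end{align}
where \eqref{eq:c1} follows from \eqref{eq:cov}, which also covers negatively correlated components; \eqref{eq:c2} follows from Lemma \ref{lem:concave}; and \eqref{eq:c3} holds because $\delta_\beta$ is concave and $\Phi$ is non-decreasing in $t$. Now \eqref{eq:mix} gives ``$\ge$'' in \eqref{eq:main}.
\end{proof}

\subsection{Larger Alphabets: Universality and Discontinuity}

By Theorem \ref{thm:binary}, the curves of binary sources form a three-parameter family, and each is continuous on $[0,1)$. With larger alphabets, any monotone shape can be approached.

\begin{thm}\label{thm:universal}
(Universality). Let $\phi:[0,1]\to[0,\infty)$ be continuous and non-increasing, and let $\epsilon>0$. There is a finite-valued pair $(X,Y)$ such that
\[
\sup_{0\le\beta<1}|C_\beta(X;Y)-\phi(\beta)|\le\epsilon\qquad\text{and}\qquad|I(X;Y)-\phi(0)|\le\epsilon.
\]
Consequently, a function from $[0,1)$ to $[0,\infty)$ is a pointwise limit of information-correlation functions of finite-valued pairs if and only if it is non-increasing.
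\end{thm}

The building block is a pair whose curve stays within a constant of $H(X)$ up to a prescribed point, and is zero shortly afterwards. The following lemma is proved in Appendix \ref{app:step}.

\begin{lem}\label{lem:step}
(Steps). For any $0\le\beta_1<\beta_2\le1$, there are a constant $K$ and finite-valued pairs $(X,Y)$ with arbitrarily large $H(X)$ such that $\rhom(X;Y)\le\beta_2$, $I(X;Y)\ge H(X)-K$, and
\[
H(X)-K\le C_\beta(X;Y)\le H(X)\qquad\text{for all }\beta\le\beta_1.
\]
\end{lem}

\begin{proof}[Proof of Theorem \ref{thm:universal}]
We first rescale the steps. Given $(X,Y)$ and $\theta\in(0,1)$, let $(X',Y')$ be a sample of $(X,Y)$ with probability $\theta$, and be $(*,*)$ otherwise, where $*$ is a new letter. A component that gives $(*,*)$ a probability strictly between $0$ and $1$ has maximal correlation $1$. So for $\beta<1$, every component is either the point mass at $(*,*)$ or a pmf on the original alphabets. By \eqref{eq:mix},
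\[
C_\beta(X';Y')=H_2(\theta)+\theta C_\beta(X;Y),\qquad\beta<1.
\]
Also $I(X';Y')=H_2(\theta)+\theta I(X;Y)$. Given $h,\epsilon'>0$, apply this to the pairs of Lemma \ref{lem:step} with $\theta=h/H(X)$. For large $H(X)$, we obtain
\begin{equation}
\begin{gathered}
|C_\beta(X';Y')-h|\le\epsilon'\ \text{ for }\beta\le\beta_1,\qquad C_\beta(X';Y')\le\epsilon'\ \text{ for }\beta\ge\beta_2,\\
|I(X';Y')-h|\le\epsilon'.
\end{gathered}\label{eq:step}
\end{equation}
For $h=0$, a constant pair satisfies \eqref{eq:step}.

Choose $0=t_0<\dots<t_m=1$ with $h_i:=\phi(t_{i-1})-\phi(t_i)\le\epsilon/2$ for every $i$. For each $i$, take a pair satisfying \eqref{eq:step} with $(\beta_1,\beta_2,h,\epsilon')=(t_{i-1},t_i,h_i,\frac\epsilon{2m})$. Take one more pair $(Z,Z)$ with $H(Z)=\phi(1)$, whose curve equals $\phi(1)$ on $[0,1)$. Let $(X,Y)$ be the independent product of these $m+1$ pairs. By additivity and monotonicity, for $t_{i-1}\le\beta<t_i$,
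\[
\phi(t_i)-\epsilon/2\le C_\beta(X;Y)\le\phi(t_{i-1})+\epsilon/2.
\]
Likewise $|I(X;Y)-\phi(0)|\le\epsilon/2$. This proves the first statement.

For the second, a pointwise limit of non-increasing functions is non-increasing. Conversely, given a non-increasing function, take nested finite subsets of $[0,1)$ that contain $0$ and whose union is dense and contains every discontinuity. The piecewise linear interpolants on these sets, extended as constants after the last node, converge to the function everywhere on $[0,1)$. Apply the first statement to them with $\epsilon\to0$.
\end{proof}

It is noted in \cite{yu} that a G\'acs--K\"orner common part produces a jump at $\beta=1$. The next theorem shows that other jumps exist, and restricts where they can lie. Its proof is given in Appendix \ref{app:jump}.

\begin{thm}\label{thm:jump}
(Discontinuity). 1) For a finite-valued pair $(X,Y)$, the points $\beta\in(0,1]$ with $C_{\beta^-}(X;Y)>C_\beta(X;Y)$ lie in a finite set of algebraic numbers that depends only on the support of $P_{X,Y}$.

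2) Let $(X,Y)$ be uniform on the ordered orthogonal pairs among the $36$ lines spanned by the roots of $E_6$. Then $C_{1/5}(X;Y)=0$ and $C_{(1/5)^-}(X;Y)>0$.
\end{thm}

\begin{rem}
By statement 1), limits cannot be avoided in Theorem \ref{thm:universal}. For example, the indicator of $[0,1/e)$ is not the curve of any finite-valued pair.
\end{rem}

\section{Application to Non-Interactive Simulation}

Two parties observe $X^n$ and $Y^n$, where $(X^n,Y^n)\sim P_{X,Y}^n$. Without communicating, they wish to produce $(U^n,V^n)\sim P_{U,V}^n$; see \cite{ka,yu}. By \cite[Theorem 11]{yu}, this is possible only if
\begin{equation}
C_\beta(U;V)\le C_\beta(X;Y)\qquad\text{for all }\beta\in[0,1].\label{eq:all}
\end{equation}
The choices $\beta=0$ and $\beta=\rhom(X;Y)$ give the two classical conditions
\begin{equation}
\CW(U;V)\le\CW(X;Y),\qquad\rhom(U;V)\le\rhom(X;Y).\label{eq:ends}
\end{equation}
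We now compare \eqref{eq:all} with \eqref{eq:ends}.

\subsection{When the Endpoints Suffice}

\begin{thm}\label{thm:ends}
Let $X,Y,U,V$ be bits with $P_X=P_Y$ and $P_U=P_V$. Assume that both pairs have nonnegative covariance, or that $(U,V)$ is a DSBS. Then \eqref{eq:all} is equivalent to \eqref{eq:ends}.
\end{thm}

\begin{rem}
In \cite[Fig.~1]{yu}, $P_X(0)=P_Y(0)=1/4$ and $(U,V)$ is a DSBS. Throughout that example, the information-correlation outer bound is therefore the intersection of the Wyner bound and the maximal correlation bound.
\end{rem}

\begin{proof}
Assume \eqref{eq:ends}. First let both covariances be nonnegative. Equal marginals mean $b=c$, and then $\delta_\beta(b,b)=\lambda b$ with $\lambda:=\beta/(1-\beta)$. If $b=0$, the curve is constant on $[0,1)$. Suppose $b>0$. Differentiating \eqref{eq:Phi} gives $\partial\Phi/\partial t=L=\int_0^\infty\frac{dz}{(z+x)(z+y)}$. Hence, for $\beta$ below the maximal correlation, Theorem \ref{thm:binary} gives
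\begin{equation}
-\frac{dC_\beta}{d\lambda}=\int_0^\infty\frac{b\,dz}{z^2+(1-2b)z+b^2+\lambda b}=\int_0^\infty\frac{du}{(u-1)^2+(u+\lambda)/b},\label{eq:slope}
\end{equation}
where we substituted $z=bu$. The right side depends on the source only through $b$, and it increases with $b$ for every $\lambda$.

Put $\rho':=\rhom(U;V)$. If $\rho'=1$, then both pairs have $b=0$, and \eqref{eq:all} follows from its case $\beta=0$. If $\rho'<1$, then $C_\beta(X;Y)-C_\beta(U;V)$ is continuous on $[0,\rho']$, and it is monotone there by \eqref{eq:slope}. It is nonnegative at $0$ by \eqref{eq:ends}, and on $[\rho',1]$ because $C_\beta(U;V)=0$ there. This proves \eqref{eq:all}.

A DSBS can always be relabeled to have nonnegative covariance. So the remaining case is that $(U,V)$ is a DSBS and $\cov(X,Y)<0$. After relabeling $Y$, we have $a=d$ and $\delta>0$. Put $\rho:=\rhom(X;Y)$. We claim that the curve of $(X,Y)$ lies on or above that of the DSBS with correlation $\rho$. This suffices, because $(U,V)$ is obtained from that DSBS by passing one bit through a binary symmetric channel.

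If $\rho=1$, then $(X,Y)$ is that DSBS. Otherwise let $0\le\beta<\rho<1$, and put $v:=(a+b)(a+c)$. The two factors sum to $1$, so $v\le1/4$. Since $\delta=\rho v=a-v$ and $M_\beta=4(\delta-\delta_\beta)$,
\begin{equation}
s=2(1+\rho)v\le\frac{1+\rho}2,\qquad\frac{M_\beta}s=\frac{2\rho}{1+\rho}\left(1-\frac{\delta_\beta}\delta\right).\label{eq:sM}
\end{equation}
The function $t\mapsto\sqrt{(t+b)(t+c)}-t$ is non-decreasing for $t\ge0$, and it is constant if $b=c$. For $\beta>0$, its values at $\delta_\beta$ and $\delta$ are $\delta_\beta(1-\beta)/\beta$ and $\delta(1-\rho)/\rho$. Hence
\begin{equation}
\frac{\delta_\beta}\delta\le\frac{\beta(1-\rho)}{\rho(1-\beta)},\label{eq:ratio}
\end{equation}
which also holds at $\beta=0$. The DSBS attains equality in both \eqref{eq:sM} and \eqref{eq:ratio}. Finally, Theorem \ref{thm:binary} with $a=d$ reads
\[
C_\beta(X;Y)=s\left[\log2-H_2\left(\frac12+\frac{\sqrt{M_\beta}}{2s}\right)\right]=\sum_{j\ge1}\frac{(M_\beta/s)^j\,s^{1-j}}{2j(2j-1)}.
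\]
Each term increases with $M_\beta/s$ and is non-increasing in $s$ when $M_\beta/s$ is fixed. So each term is smallest for the DSBS, which proves the claim.
\end{proof}

\subsection{When Intermediate Values Are Needed}

Theorem \ref{thm:ends} does not extend to all binary sources, even if the mutual information bound is added to \eqref{eq:ends}.

\begin{prop}
There are pairs of bits $(X,Y)$ and $(U,V)$ that satisfy \eqref{eq:ends} and $I(U;V)<I(X;Y)$, but violate \eqref{eq:all}.
\end{prop}

\begin{proof}
Let $(U,V)$ have $(a,b,c,d)=(\frac14,\frac12,0,\frac14)$. Then $\rhom(U;V)=\frac13$, $C_0(U;V)=\frac12\log2$, and $I(U;V)=2H_2(\frac14)-\frac32\log2<\frac12\log2$. Since $\delta_\beta(\frac12,0)=O(\beta^2)$, Theorem \ref{thm:binary} gives
\[
C_\beta(U;V)=\tfrac12\log2-O\bigl(\beta^2\log(1/\beta)\bigr)\qquad\text{as }\beta\downarrow0.
\]
Let $(X,Y)$ have $b=c=\epsilon$ and $d\in[0.01,0.4]$. As $\epsilon\downarrow0$, uniformly in $d$, both $C_0(X;Y)$ and $I(X;Y)$ tend to $H_2(d)$, and $\rhom(X;Y)$ tends to $1$. So for small $\epsilon>0$, the intermediate value theorem gives a $d$ with $C_0(X;Y)=\frac12\log2$, and for this $d$ we have $I(X;Y)>I(U;V)$ and $\rhom(X;Y)>\frac13$. By \eqref{eq:slope}, $C_\beta(X;Y)$ has a strictly negative right derivative at $0$. Hence \eqref{eq:all} fails for all small $\beta>0$.
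\end{proof}

For larger alphabets, the violation can be confined to any prescribed interval.

\begin{cor}
For every nonempty open interval $J\subseteq(0,1)$, there are finite-valued pairs $(X,Y)$ and $(U,V)$, satisfying \eqref{eq:ends} and $I(U;V)<I(X;Y)$, such that the inequality in \eqref{eq:all} holds for every $\beta\notin J$ and fails for some $\beta\in J$.
\end{cor}

\begin{proof}
Choose $t_1<t_2<t_3$ in $J$. Let $\phi$ equal $3$ on $[0,t_1]$ and $1$ on $[t_2,1]$. Let $\psi$ equal $2$ on $[0,t_2]$ and $0$ on $[t_3,1]$. Interpolate both linearly. Apply Theorem \ref{thm:universal} with $\epsilon=1/3$ to obtain $(X,Y)$ from $\phi$ and $(U,V)$ from $\psi$. The inequality in \eqref{eq:all} holds outside $J$ and fails at $t_2$, and $I(U;V)<I(X;Y)$. Moreover $\rhom(X;Y)=1$, since $C_\beta(X;Y)>0$ for all $\beta<1$. So \eqref{eq:ends} holds.
\end{proof}

\section{Concluding Remarks}

In this paper, we evaluated the information-correlation function of every binary source, and identified the real-valued pointwise limits of such functions over all finite alphabets. For identically distributed, positively correlated bits, the endpoints decide whether one curve lies above another. For general finite alphabets, the values outside an interval do not decide the comparison inside it.

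Theorem \ref{thm:universal} is an approximation result, and we have not characterized the curves that are attained exactly. We also do not know the smallest alphabet on which a jump inside $(0,1)$ occurs, or which algebraic numbers can be jump points.

\appendix

\section{Proof of Lemma \ref{lem:step}}\label{app:step}

Let $\mathcal X$ be a finite family of $n$-element sets, whose elements we call vertices. Let $X$ be uniform on $\mathcal X$, and let $(V_1,\dots,V_n)$ be a uniformly random ordering of $X$. We write $V^j:=(V_1,\dots,V_j)$. We use the existence of bounded-degree one-sided local spectral expanders, in the following probabilistic form.

\begin{lem}[Kaufman and Oppenheim \cite{ko18}; see also \cite{lsv,dk}]\label{lem:hdx}
For every $n\ge3$ and $\gamma\in(0,1)$, there are a constant $D$ and arbitrarily large families $\mathcal X$ with the following properties. Every vertex lies in at most $D$ members of $\mathcal X$. For $1\le j\le n-1$ and every real function $u$ on the vertices,
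\[
\cov\bigl(u(V_j),u(V_{j+1})\,\big|\,V^{j-1}\bigr)\le\gamma\,\var\bigl(u(V_j)\,\big|\,V^{j-1}\bigr)\qquad\text{almost surely.}
\]
\end{lem}

Choose integers $n\ge3$ and $k$ with $\beta_1^2<k/n<\beta_2^2$. Then choose $\gamma$ so small that $\Gamma:=\bigl(\frac{1+\gamma}{1-\gamma}\bigr)^n$ satisfies $\Gamma k/n\le\beta_2^2$. Take $\mathcal X$ from Lemma \ref{lem:hdx}, and put
\[
Y:=\{V_1,\dots,V_k\}.
\]
Then $H(X)=\log|\mathcal X|$ is arbitrarily large, and $I(X;Y)\ge H(X)-\log D$. The choice $W=X$ gives $C_\beta(X;Y)\le H(X)$.

\emph{The maximal correlation.} The bound we need is the usual estimate for high-order random walks \cite{dk,ko20}, and we include its short proof. For a real function $f$, let $f_j:=\E[f(X)|V^j]$ and $e_j:=\E(f_j-f_{j-1})^2$. Fix $1\le j\le n-1$, and write $f_j-f_{j-1}=u(V_j)$, where the function $u$ depends on $V^{j-1}$. By exchangeability, $\E[f(X)|V^{j-1},V_{j+1}]-f_{j-1}=u(V_{j+1})$. Hence $T:=u(V_j)+u(V_{j+1})$ satisfies
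\[
\E[T(f_{j+1}-f_{j-1})]=2e_j,\qquad\E T^2\le2(1+\gamma)e_j.
\]
The Cauchy--Schwarz inequality gives $4e_j^2\le2(1+\gamma)e_j(e_j+e_{j+1})$, so $e_j\le\frac{1+\gamma}{1-\gamma}e_{j+1}$. Thus $e_i\le\Gamma e_j$ whenever $i\le j$, and
\[
\var(\E[f(X)|Y])=\sum_{j=1}^ke_j\le\frac{\Gamma k}n\sum_{j=1}^ne_j=\frac{\Gamma k}n\var(f(X)).
\]
By the variance characterization of maximal correlation \cite{renyi}, $\rhom(X;Y)\le\beta_2$.

\emph{The entropy of a component.} Let $Q$ be any pmf supported inside the support of $P_{X,Y}$ with $\rhom(Q)\le\beta_1$. We show that $H(Q)$ is bounded independently of $|\mathcal X|$. For the rest of this step, all probabilities and expectations are under $Q$.

Fix $\tau\in(0,1)$ such that $\kappa:=\frac{n\beta_1^2}{k(1-\tau)}<1$. For a vertex $v$, put $p_v:=Q(v\in X)$ and $q_v:=Q(v\in Y)$. Call $v$ \emph{heavy} if $p_v>\tau$. Since $\sum_vp_v=n$, there are at most $n/\tau$ heavy vertices. Because $Y\subseteq X$, the indicators of $\{v\in X\}$ and $\{v\in Y\}$ have covariance $q_v(1-p_v)$. Hence $q_v(1-p_v)\le\beta_1\sqrt{p_v(1-p_v)q_v}$. For every vertex that is not heavy, this gives
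\begin{equation}
q_v\le\frac{\beta_1^2}{1-\tau}\,p_v=\frac{\kappa k}n\,p_v.\label{eq:light}
\end{equation}

Join two vertices if some member of $\mathcal X$ contains both. Let $r(v)$ be the graph distance from $v$ to the set of heavy vertices, with $r(v)=\infty$ if none is reachable. Put $R:=\min_{v\in X}r(v)$. If $R\ge j$, then all $k$ vertices of $Y$ have $r(v)\ge j$. If some vertex of $X$ has $r(v)\ge j$, then $R\ge j-1$. So for $j\ge1$, \eqref{eq:light} gives
\[
k\,Q(R\ge j)\le\sum_{v:r(v)\ge j}q_v\le\frac{\kappa k}n\sum_{v:r(v)\ge j}p_v\le\kappa k\,Q(R\ge j-1).
\]
Therefore $Q(R\ge j)\le\kappa^j$ for $j\ge1$. In particular $R$ is finite almost surely, and $\E R\le\kappa/(1-\kappa)$.

At most $(n/\tau)(nD)^j$ vertices have $r(v)=j$. So on the event $\{R=j\}$, the pair $(X,Y)$ takes at most $2^nD(n/\tau)(nD)^j$ values. Comparison with the pmf $j\mapsto2^{-j-1}$ gives $H(R)\le(1+\E R)\log2$. Consequently
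\[
H(Q)=H(R)+H(X,Y|R)\le\log\frac{2^{n+1}nD}\tau+\frac\kappa{1-\kappa}\log(2nD)=:K.
\]

This bound applies to every component of every $\beta$-decomposition with $\beta\le\beta_1$. Returning to the original pair, \eqref{eq:mix} gives $C_\beta(X;Y)\ge H(X,Y)-K\ge H(X)-K$ for such $\beta$. Since $K\ge\log D$, the bound on $I(X;Y)$ also holds. \qed

\section{Proof of Theorem \ref{thm:jump}}\label{app:jump}

Proof of 1): Put $P:=P_{X,Y}$, and let $\Delta$ be the simplex of pmfs supported inside the support of $P$. Let $\Lambda$ be the set of values that $\rhom$ takes at its local minima on $\Delta$. Each such value is the minimum of $\rhom$ over some member of a countable base of open sets, so $\Lambda$ is countable. For $\beta\ge0$, the condition $\rhom(Q)\le\beta$ says that $\cov_Q(f(X),g(Y))^2\le\beta^2\var_Q(f(X))\var_Q(g(Y))$ for all $f,g$. Thus $\Lambda$ is defined by a first-order formula over the reals with rational coefficients. By the Tarski--Seidenberg theorem, it is a finite union of intervals and algebraic points. Being countable, it is a finite set of algebraic numbers.

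Let $\beta\in(0,1]\setminus\Lambda$, and let $P=\sum_w\pi_wQ_w$ be a $\beta$-decomposition. Each $Q_w$ is a limit of pmfs $Q_w'\in\Delta$ with $\rhom(Q'_w)<\beta$. Fix $t\in(0,1)$. When the $Q'_w$ are close enough to the $Q_w$, the measure $P-(1-t)\sum_w\pi_wQ'_w$ is nonnegative. Splitting it into point masses gives an $\alpha$-decomposition of $P$ for some $\alpha<\beta$. Hence
\[
C_{\beta^-}(X;Y)\le H(P)-(1-t)\sum_w\pi_wH(Q'_w).
\]
Let $Q'_w\to Q_w$, then let $t\downarrow0$, and optimize over the decomposition. This gives $C_{\beta^-}(X;Y)\le C_\beta(X;Y)$.

Proof of 2): Represent each line by a unit vector in $\mathbb R^6$. The orthogonality graph is strongly regular with parameters $(36,15,6,6)$ \cite{bvm}. Indeed, the roots orthogonal to one root, to two orthogonal roots, and to two roots at angle $\pi/3$ form systems of types $A_5$, $A_3$, and $A_2+A_2$, respectively. Its adjacency matrix thus satisfies $A^2=9\mathbf I+6\mathbf J$, where $\mathbf I$ is the identity matrix and $\mathbf J$ is the all-ones matrix. By the singular value characterization \cite{wit75}, $\rhom(X;Y)=3/15=1/5$. Hence $C_{1/5}(X;Y)=0$.

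We claim that $P$ is a local minimum of $\rhom$ on $\Delta$. The idea is to put $X$ in radial isotropic position, as in Forster's work on sign-rank \cite{forster}. For a traceless symmetric $6\times6$ matrix $S$ and $Q\in\Delta$, put
\[
\tilde X:=\frac{e^SX}{|e^SX|},\qquad\tilde Y:=\frac{e^{-S}Y}{|e^{-S}Y|},\qquad\Psi(S,Q):=\E_Q[\tilde X\tilde X^\top]-\mathbf I/6.
\]
The matrix $\Psi(S,Q)$ is again traceless and symmetric. The Weyl group acts irreducibly on $\mathbb R^6$ and permutes the lines, so $\Psi(0,P)=0$. Moreover,
\[
\frac d{dt}\Big|_{t=0}\mathrm{tr}\bigl(S\,\Psi(tS,P)\bigr)=2\,\E_P\bigl[|SX|^2-(X^\top SX)^2\bigr].
\]
The right side is positive unless every root is an eigenvector of $S$. In that case non-orthogonal roots share their eigenvalue. Since the Dynkin diagram is connected, $S$ is then scalar, and hence zero. So the derivative of $\Psi$ in $S$ is invertible at $(0,P)$. By the implicit function theorem, there is $\eta>0$ such that, for every $Q\in\Delta$ within total variation distance $\eta$ of $P$, some $S$ satisfies $\Psi(S,Q)=0$.

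For such $Q$ and $S$, let $F:=\tilde X\tilde X^\top-\mathbf I/6$ and $G:=\tilde Y\tilde Y^\top-\mathbf I/6$. These are functions of $X$ and of $Y$ respectively, and $\E_QF=0$. Since $\tilde X$ and $\tilde Y$ are orthogonal unit vectors, $\mathrm{tr}(FG)=-1/6$ and $\mathrm{tr}(F^2)=\mathrm{tr}(G^2)=5/6$. Therefore
\[
\frac16\le\sum_{i,j}\bigl|\E_Q[F_{ij}G_{ij}]\bigr|\le\rhom(Q)\sum_{i,j}\sqrt{\E_QF_{ij}^2\,\E_QG_{ij}^2}\le\frac56\,\rhom(Q),
\]
where the second inequality uses $\E_QF_{ij}=0$, and the third is the Cauchy--Schwarz inequality. This proves the claim.

For $\beta<1/5$, every component of a $\beta$-decomposition is thus at total variation distance at least $\eta$ from $P$. By \eqref{eq:mix} and Pinsker's inequality, $C_\beta(X;Y)\ge2\eta^2$ for all $\beta<1/5$. \qed

\end{document}
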